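# An iterated logarithm law for efficient and outlier-adaptive regression with normal errors and arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with independent normal errors of known variance, an arbitrary fixed design of any dimension, and an unknown number $m$ of responses replaced by an adversary. The benchmark is the smallest error that someone who knows $m$ can guarantee at level $\delta<1/2$, for the given design and a given norm or contrast. We construct an estimator that equals least squares on clean data with probability as close to one as desired, has the largest breakdown point under replacement of responses, and for every $m$ comes within a factor of order $\sqrt{\log\log m}$ of the benchmark. The best factor that can be guaranteed over all designs with $n$ rows is asymptotic to $\sqrt{2\log\log n}/\Phi^{-1}(1-\delta)$. A second, explicit estimator evaluates and attains the benchmark at $\delta=1/n$ up to a constant times the square root of the dimension. Neither estimator is claimed to be fast to compute.

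*Keywords:* Adaptation; Breakdown point; Efficiency; Leverage; Minimax; Robust regression

## 1. Introduction

Let $y=X\beta+\sigma z$, where $X$ is a known $n\times p$ matrix with rows $x_i^T$ and $z$ is a standard normal vector. An unknown number $m$ of the responses have been replaced by arbitrary values, and $\beta$ is to be estimated. Rows of high leverage make this difficult. When they are sound they carry most of the information, and when they are not they do most of the damage.

Agostinelli and Markatou (1998) proposed to judge an observation by how improbable it is under the model, and not by its position in the factor space. Their one-step weighted likelihood estimator is designed to be fully efficient and to inherit the breakdown point of its starting value. Following Krasker and Welsch (1982), it leaves well-fitting leverage points alone. Other fully efficient estimators with high breakdown point are due to He (1991) and Gervini and Yohai (2002). However, Stefanski (1991) and Morgenthaler (1991) showed that asymptotic efficiency can be misleading at designs with leverage points. Also, a breakdown point says only that the error stays bounded.

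This leaves a quantitative question. At the design actually observed, can one estimator use sound leverage points as least squares does, and also be nearly as accurate as possible when some of them are bad?

The optimality results that we know concern special designs. Huber (1968) and Rieder (1989) found exact finite-sample minimax estimators of a single parameter for a known amount of contamination. Gao (2020) and Diakonikolas et al. (2026) obtained minimax rates for random designs such as the Gaussian. An unknown contamination level is usually handled by the method of Lepskii (1990); see Jain et al. (2022). That method needs estimators tuned to many values of $m$ to succeed together. Using a geometric grid of values is no remedy here, because at a leveraged design one more outlier can multiply the optimal error by any amount.

In this article we answer the question with no condition on the design beyond full rank. Suppose that $\sigma$ is known. Let $r_m$ be the minimax error at level $\delta$ for the given design and loss when $m$ is known, and let $\zeta=\Phi^{-1}(1-\delta)$. For any $\alpha,\eta>0$ we construct an estimator that equals least squares on clean data with probability at least $1-\alpha$. For each $m$, with probability at least $1-\alpha$, its error is at most

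$$\zeta^{-1}\left\{(1+\eta)\sqrt{2\log\log(m+3)}+C\right\}r_m .$$

The constant $C$ depends on neither the design, the dimension, the sample size nor the loss. Both the iterated logarithm and its constant are best possible, even among designs whose largest leverage tends to zero.

Section 2 defines the benchmark. Section 3 introduces this estimator and an explicit companion, and Section 4 establishes their properties. Section 5 gives an example and treats an unknown scale. Section 6 concludes.

## 2. Background

We use the following conditions.

A1. $X$ is nonrandom and has rank $p$, and $n\geq2$.

A2. $z\sim N(0,I_n)$ and, unless stated otherwise, $\sigma=1$.

A3. The loss $\ell:\mathbb R^p\to\mathbb R$ is subadditive, positively homogeneous and not identically zero, and $0<\delta<1/2$.

The main examples are a contrast $\ell(b)=c^Tb$ and a norm. Write $\|b\|_\ell=\max\{\ell(b),\ell(-b)\}$, which is a seminorm. Write $\|\cdot\|$ for the Euclidean norm, $H$ for the hat matrix and $\hat\beta(y)$ for the least squares estimator.

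Let $N_m(v)$ be the set of vectors that differ from $v$ in at most $m$ coordinates. For a Borel estimator $T$, let $\rho(T,m)$ be the infimum of the $\rho\geq0$ such that, for all $\beta$,

$$P\Big\{\sup_{y\in N_m(X\beta+z)}\ell(T(y)-\beta)>\rho\Big\}\leq\delta,\qquad P\Big\{\sup_{y\in N_m(X\beta+z)}\ell(\beta-T(y))>\rho\Big\}\leq\delta. \tag{1}$$

These events are analytic, hence universally measurable. For a norm the two conditions coincide. For a contrast they bound overshoot and undershoot separately, as in Huber (1968). The benchmark is

$$r_m=\inf_T\rho(T,m),$$

where the infimum is over all estimators. It is nondecreasing in $m$.

In (1) the positions and values of the replaced responses may depend on $z$. A bad leverage point is a remote row of $X$ whose response has been replaced. The usual gross-error model for the pairs $(x_i,y_i)$ is covered by conditioning on $X$ and on the contamination labels.

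Let $m^*$ be the largest $m$ such that $\|b\|_\ell=0$ whenever $Xb$ has at most $2m$ nonzero coordinates. By linear algebra there is a constant $C_{X,\ell}$ such that

$$\|b\|_\ell\leq C_{X,\ell}\|(Xb)_I\|\quad\text{for every set $I$ of at least $n-2m^*$ rows.} \tag{2}$$

Consider the least trimmed squares (LTS) estimator of Rousseeuw (1984) that discards $m^*$ rows. For $m\leq m^*$ its error is at most $2C_{X,\ell}\|z\|$ by (2), so $r_m<\infty$. For $m>m^*$, arbitrarily distant parameters can produce the same data, so $r_m=\infty$. Finally $r_0>0$, because normal laws with close means cannot be told apart.

We use three published results.

(F1) If $G$ is 1-Lipschitz and $M$ is a median of $G(z)$, then $P\{G(z)>M+x\}$ and $P\{G(z)<M-x\}$ are at most $1-\Phi(x)$ for $x\geq0$ (Borell, 1975).

(F2) For $t\geq1$ and bounded $g$, put $g_t(u)=E\,g\big((u+\sqrt{t^2-1}\,\xi)/t\big)$, where $\xi$ is standard normal. Then $E\exp\{t^2g_t(z)\}\leq(Ee^{g(z)})^{t^2}$. This is the exponential form of the hypercontractive inequality of Nelson (1973).

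(F3) If a sum of independent Bernoulli variables has integer mean $k$, then $k$ is a median (Jogdeo and Samuels, 1968).

## 3. The estimators

Both estimators set aside as few observations as are needed to make the residuals unsurprising. Both return least squares when nothing has to be set aside. They differ in how surprise is measured.

### 3.1. The first estimator

The following lemma turns a minimax bound into a diagnostic with normal tails.

**Lemma 1.** *Assume A1–A3. There is a constant $C_0>0$, depending only on $\delta$, with the following property. For every $m$, every $r>r_m$ and every $R>0$ there is a continuous $F:\mathbb R^n\to\mathbb R$ such that*

(i) $P\{F(z)>x\}\leq e^{-x^2/2}$ *for* $x\geq0$;

(ii) $F(u)+F(u')\geq\zeta R/r-C_0$ *whenever* $u-u'\in N_{2m}(Xb)$ *for some $b$ with* $\|b\|_\ell>R$.

**Proof.** Choose $T$ satisfying (1) with $\rho=r$. Let $I^+(\beta,z)$ and $I^-(\beta,z)$ be the indicators of the complements of the two events in (1).

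Suppose that

$$u+v\in N_{2m}(Xb),\qquad \ell(b)>2r. \tag{3}$$

Then $N_m(X\beta+u)$ and $N_m(X(\beta+b)-v)$ have a common point $y$. Since $\ell(b)\leq\ell(T(y)-\beta)+\ell(\beta+b-T(y))$, we get

$$I^+(\beta,u)+I^-(\beta+b,-v)\leq1.$$

The same holds with $u$ and $v$ interchanged.

We remove $\beta$ by Hunt–Stein averaging. Let $g^{(k)}(u)$ be the average of $\{I^+(\beta,u)+I^-(\beta,-u)\}/2$ over $\beta\in[-k,k]^p$. Then $Eg^{(k)}(z)\geq1-\delta$, and (3) implies $\limsup_k\{g^{(k)}(u)+g^{(k)}(v)\}\leq1$. By Mazur's lemma, some convex combinations of the tails of this sequence converge almost everywhere. Their pointwise lower limit $g$ takes values in $[0,1]$ and has $Eg(z)\geq\Phi(\zeta)$. It satisfies $g(u)+g(v)\leq1$ for every pair obeying (3).

Put $t=R/(2r)$, and let $t_0>1$ be a sufficiently large constant depending on $\delta$. If $t<t_0$, then $F=0$ works provided $C_0\geq2\zeta t_0$. Assume $t\geq t_0$, put $a=\sqrt{t^2-1}$, and form $g_t$ as in (F2). Using $\xi$ for $u$ and $-\xi$ for $v$ gives

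$$g_t(u)+g_t(v)\leq1\quad\text{if }u+v\in N_{2m}(Xb)\text{ and }\ell(b)>R. \tag{4}$$

If $g=1$ almost everywhere, no such pair exists and $F=0$ again works. Otherwise $0<g_t<1$, and we set $G=a\Phi^{-1}(g_t)$. The Neyman–Pearson lemma for $N(u,a^2I)$ against $N(u',a^2I)$ gives

$$g_t(u')\leq\Phi\{\Phi^{-1}(g_t(u))+\|u-u'\|/a\}.$$

Thus $G$ is 1-Lipschitz, a fact familiar from Bakry and Ledoux (1996). By (4), $G(u)+G(v)\leq0$ for the pairs considered there.

Let $M$ be a median of $G(z)$. By (F1), $E(G(z)-M)^+\leq(2\pi)^{-1/2}$, so

$$\Phi(\zeta)\leq Eg_t(z)=E\Phi(G(z)/a)\leq\Phi(M/a)+\frac1{2\pi a}.$$

For $t_0$ large enough this implies $M\geq t\zeta-C_1$, where $C_1$ depends only on $\delta$. Define

$$F(u)=t\zeta-C_1-\min\{G(u),G(-u)\}.$$

Then (F1) and $2\{1-\Phi(x)\}\leq e^{-x^2/2}$ give (i). In (ii) we may assume $\ell(b)>R$, after interchanging $u$ and $u'$ if necessary. Taking $v=-u'$ gives $F(u)+F(u')\geq2t\zeta-2C_1$, which is (ii) when $C_0\geq 2C_1$. ∎

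Fix $\alpha\in(0,1)$ and $\eta>0$. Put $q=(1+\eta)^{2/3}$, and let $K$ be a constant to be chosen in Section 4. For $0\leq k\leq m^*$, let $s_k$ be the smallest integer power of $q$ that exceeds $r_k$. Put

$$\iota_k=1+\lfloor\log_2(k+1)\rfloor,\qquad\lambda_k=\sqrt{2q\log\iota_k},\qquad R_k=\zeta^{-1}(\lambda_k+2K+C_0+1)s_k .$$

For each value $s$ taken by the sequence $(s_k)$, and each $R$, fix a function $F_{s,R}$ from Lemma 1. Use $r=s$ and the largest $m\le m^*$ with $s_m=s$.

Two explanations of the same data, one with $j$ outliers and one with $k\geq j$, conflict in at most $j+k$ rows. They can therefore be compared at the intermediate level $h=\lceil(j+k)/2\rceil$. This is what reduces a logarithmic price to an iterated logarithm. Set

$$F_{jk}=F_{s_h,R_k},\qquad K_{jk}=Ks_k/s_h .$$

Since $s_k\geq s_h$, Lemma 1(ii) gives

$$F_{jk}(u)+F_{jk}(u')>\lambda_k+2K_{jk}\quad\text{if }u-u'\in N_{j+k}(Xb)\text{ and }\|b\|_\ell>R_k. \tag{5}$$

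Let $A_m$ be the compact set of $u\in\mathbb R^n$ that satisfy

(a) $F_{jm}(u)\leq K_{jm}$ for $0\leq j\leq m$;

(b) $F_{mk}(u)\leq\lambda_k+K_{mk}$ for $m<k\leq m^*$;

(c) $\|\hat\beta(u)\|_\ell\leq R_0$ and $\|u\|^2\leq4n/\alpha$.

Given $y$, let $\hat\jmath$ be the smallest $j\leq m^*$ for which there are $\tilde\beta$ and $u\in A_j$ with $y\in N_j(X\tilde\beta+u)$. Define $T_1(y)$ as follows.

- If $\hat\jmath=0$, it is $\hat\beta(y)$.
- If $\hat\jmath\geq1$, it is such a $\tilde\beta$.
- If no $j$ qualifies, it is the LTS estimator of Section 2.

The feasible sets have closed graphs, so Borel selections exist. We make the selection at $y-Hy$ and add $\hat\beta(y)$. This makes $T_1$ regression equivariant.

### 3.2. An explicit estimator

The first estimator is built from nearly minimax procedures. The second uses only the clipped likelihood ratios of Huber (1965). It belongs to the tradition of estimators built from pairwise tests (Birgé, 2006; Baraud et al., 2017).

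For real $u,d$ and $c\geq0$, let $w(u,d)=du/2-d^2/4$. This is half the log likelihood ratio of $N(d,1)$ to $N(0,1)$. Let $\psi(u;d,c)$ be $w(u,d)$ clipped to $[-c,c]$, and put

$$Z(d,c)=Ee^{\psi(z_1;d,c)},\qquad\gamma(b,c)=-\sum_{i=1}^n\log Z(x_i^Tb,c).$$

Fix $L>0$. The surprise of a residual vector $u$, after a set $S$ of rows has been set aside, is

$$\Lambda_S(u)=\sup_{b\in\mathbb R^p,\ 0\leq c\leq10L}\Big\{\sum_{i\notin S}\psi(u_i;x_i^Tb,c)-c|S|+\gamma(b,c)\Big\}.$$

Let $\hat\sigma=\hat\sigma(y)>0$ be any scale statistic. Call $(S,\tilde\beta)$ feasible if $\Lambda_S((y-X\tilde\beta)/\hat\sigma)\leq L$. When $S$ is empty, require also that $\|X(\tilde\beta-\hat\beta(y))\|^2\leq8L\hat\sigma^2$. The set of all rows is always feasible.

Choose a feasible pair with $|S|$ minimal. Put $T_2(y)=\hat\beta(y)$ if $S$ is empty, and $T_2(y)=\tilde\beta$ otherwise. This estimator does not depend on the loss.

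Its accuracy is described by a modulus in the sense of Donoho and Liu (1991):

$$D_k(L)=\{b:\gamma(b,c)-ck\leq L\text{ for all }0\leq c\leq10L\},\qquad\omega_k(L)=\sup_{b\in D_k(L)}\|b\|_\ell .$$

## 4. Efficiency and robustness properties

**Theorem 4.1.** *Assume A1–A3. There are constants $K$ and $C$, depending only on $\delta,\alpha,\eta$, for which $T_1$ has the following properties.*

(i) *If $y=X\beta+z$, then $P\{T_1(y)=\hat\beta(y)\}\geq1-\alpha$.*

(ii) *For every $m\leq m^*$ and every $\beta$, with probability at least $1-\alpha$,*

$$\sup_{y\in N_m(X\beta+z)}\|T_1(y)-\beta\|_\ell\leq\zeta^{-1}\left\{(1+\eta)\sqrt{2\log\log(m+3)}+C\right\}r_m .$$

(iii) *For every sample $y_0$, $\|T_1\|_\ell$ is bounded on $N_{m^*}(y_0)$. No regression equivariant estimator is bounded in this sense on $N_{m^*+1}(y_0)$.*

**Proof.** We first show that $P(z\in A_m)\geq1-\alpha$ for each $m$.

A constraint in (a) depends on $j$ only through the integer $\nu\geq0$ with $s_m/s_h=q^\nu$. By Lemma 1(i), (a) fails with probability at most

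$$\Sigma_K:=\sum_{\nu\geq0}(\nu+1)\exp(-K^2q^{2\nu}/2).$$

For (b), divide the indices $k\leq m^*$ into the blocks $m+2^i\leq k<m+2^{i+1}$, $i\geq0$. In block $i$,

$$h=\lceil(m+k)/2\rceil\leq m+2^i\leq k.$$

Hence $s_h=q^{-\nu_1}s_{m+2^i}$ and $s_k=q^{\nu_2}s_{m+2^i}$ for integers $\nu_1,\nu_2\geq0$. Within the block, $\iota_k$ takes at most two values, each at least $i+1$. The triple $(\nu_1,\nu_2,\iota_k)$ determines both $F_{mk}$ and its threshold. The corresponding constraint fails with probability at most

$$\exp\{-(\lambda_k+Kq^{\nu_1+\nu_2})^2/2\}\leq(i+1)^{-q}\exp\{-K^2q^{2(\nu_1+\nu_2)}/2\}.$$

Summing over distinct constraints, (b) fails with probability at most $2\Sigma_K\sum_{i\geq0}(i+1)^{-q}$.

For (c), note that $z'=z-2Hz$ is standard normal and $z-z'=2X\hat\beta(z)$. By (5), $\|\hat\beta(z)\|_\ell\leq R_0$ unless $F_{00}(z)$ or $F_{00}(z')$ exceeds $K$. With Markov's inequality for $\|z\|^2$, this shows that (c) fails with probability at most $2e^{-K^2/2}+\alpha/4$.

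Since $q>1$, the three bounds add up to at most $\alpha$ when $K$ is large enough in terms of $q$ and $\alpha$. The case $m=0$ proves (i).

Now let $z\in A_m$ and $y\in N_m(X\beta+z)$. Then $j=\hat\jmath\leq m$. The corresponding $\tilde\beta$ and $u\in A_j$ satisfy $z-u\in N_{j+m}(X(\tilde\beta-\beta))$. By (a), $F_{jm}(z)\leq K_{jm}$. By (b) for $A_j$, or by (a) if $j=m$, we have $F_{jm}(u)\leq\lambda_m+K_{jm}$. Therefore (5) gives $\|\tilde\beta-\beta\|_\ell\leq R_m$.

If $j=0$, then $T_1(y)-\tilde\beta=\hat\beta(u)$, whose seminorm is at most $R_0$. Since $\lambda_0=0$, the error in every case is at most

$$R_m+R_0\leq q\zeta^{-1}(\lambda_m+4K+2C_0+2)\,r_m .$$

Now $\log\iota_m\leq1+\log\log(m+3)$ and $q^{3/2}=1+\eta$. This proves (ii).

For (iii), let $y\in N_{m^*}(y_0)$. In each of the three cases defining $T_1$, the residuals on some $n-m^*$ rows have norm at most $\max\{\sqrt{4n/\alpha},\|y_0\|\}$. At least $n-2m^*$ of those rows have unchanged responses, so (2) bounds $\|T_1(y)\|_\ell$.

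Conversely, there is a $b$ with $\|b\|_\ell>0$ and $Xb=u-v$, where $u$ and $v$ each have at most $m^*+1$ nonzero coordinates. An equivariant $T$ satisfies $T(y_0+tu)-T(y_0+tv)=tb$ for all $t$, so it is unbounded on $N_{m^*+1}(y_0)$. ∎

The next result shows that the factor in (ii) cannot be improved. Its last step is the usual mixture argument for a signal hidden in one of many coordinates. A related count of scales produces the iterated logarithm in adaptive testing (Spokoiny, 1996).

**Theorem 4.2.** *Assume A2, and fix $0<\delta<1/2$ and $0<\eta<1$. For all large $n$ there is a design with $p=1$ and largest leverage at most $(\log n)^{-6}$ such that, for $\ell(b)=b$, every estimator $T$ satisfies*

$$\max_{m\leq m^*}\frac{\rho(T,m)}{r_m}>(1-\eta)\frac{\sqrt{2\log\log n}}{\zeta}.$$

**Proof.** Let $W=\lceil\log n\rceil$ and $Q=W^3$. Let $J$ be the largest integer with $\sum_{k=1}^JQ^{2k}\leq n$, so that $\log J\sim\log\log n$. For $1\leq k\leq J$, group $k$ consists of $Q^{2k}$ rows with $x_i=(QW)^{-k}$. The remaining rows have $x_i=0$. Every leverage is at most $Q^{-2}$.

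Least squares on group $k$ alone gives $\beta+W^k\xi_k$, where the $\xi_k$ are independent standard normal variables. In particular $r_0\leq\zeta W$. All $o(1)$ terms below are uniform in $k$.

Put $m_k=Q^k/W$ and $B=\max_i|z_i|$. Estimate $\beta$ from the mean of group $k$, after trimming its $m_k$ largest and $m_k$ smallest responses. Under $m_k$ replacements, each retained response is within $B$ of $x_i\beta$. The sum of the retained errors differs from the sum of the group's original errors by at most $4m_kB$. The estimation error is therefore

$$W^k\,\frac{\xi_k+4\vartheta B/W}{1-2m_k/Q^{2k}}\quad\text{for some }|\vartheta|\leq1.$$

Since $B/W\to0$ in probability,

$$r_{m_k}\leq(\zeta+o(1))W^k. \tag{6}$$

In particular $m_k\leq m^*$.

Suppose that $\rho(T,m)\leq\kappa r_m$ for all $m\leq m^*$, where $\kappa=(1-\eta)\sqrt{2\log\log n}/\zeta$. Let $P_0$ be the law of clean data with $\beta=0$, and let $\mathcal E=\{T<-2\kappa\zeta W\}$. Then $P_0(\mathcal E)\leq\delta$.

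Put $\lambda=(1-\eta/2)\sqrt{2\log J}$. For $2\leq k\leq J$ take $\beta=-\lambda W^k$. Replace each response in the groups $j<k$ by a standard normal variable maximally coupled with it, independently over rows. The expected number of responses actually changed is at most

$$\sum_{j<k}Q^{2j}(QW)^{-j}\lambda W^k\leq2\lambda WQ^{k-1}=\frac{2\lambda}{W}\,m_k .$$

So at most $m_k$ responses are changed, with probability $1-o(1)$. By (6), for large $n$,

$$\beta+\kappa r_{m_k}\leq-\tfrac\eta3\sqrt{2\log\log n}\;W^2<-2\kappa\zeta W.$$

The altered data thus fall in $\mathcal E$ with probability at least $1-\delta-o(1)$.

The mean vector of the groups $j>k$ has squared norm $\sum_{j>k}\lambda^2W^{2(k-j)}=o(1)$. The law of the altered data is therefore within $o(1)$ in total variation of the law $P_k$ defined by $dP_k/dP_0=\exp(-\lambda\xi_k-\lambda^2/2)$. Hence the average $\bar P$ of $P_2,\dots,P_J$ satisfies $\bar P(\mathcal E)\geq1-\delta-o(1)$.

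Choose $a\in(1,2]$ with $a(1-\eta/2)^2<1$. Independent centered variables satisfy $E|\sum Y_k|^a\leq2\sum E|Y_k|^a$ (von Bahr and Esseen, 1965). This gives

$$E_0\left|\frac{d\bar P}{dP_0}-1\right|^a=O\big(J^{1-a}e^{a(a-1)\lambda^2/2}\big)=o(1).$$

It follows that $\delta\geq1-\delta-o(1)$, a contradiction. ∎

**Corollary 4.1.** *Assume A1–A3 with $\delta$ fixed. As $n\to\infty$,*

$$\sup_{p,\,X,\,\ell}\ \inf_T\ \max_{m\leq m^*}\frac{\rho(T,m)}{r_m}\ \sim\ \frac{\sqrt{2\log\log n}}{\Phi^{-1}(1-\delta)}.$$

*This remains true if $T$ must be regression equivariant, have the breakdown property of Theorem 4.1(iii), and equal least squares on clean data with probability at least $1-\alpha_n$, provided that $\alpha_n\to0$ slowly enough.*

**Proof.** The lower bound is Theorem 4.2. For the upper bound, apply Theorem 4.1 with $\alpha\leq\delta$. Let $\alpha$ and $\eta$ tend to zero so slowly that $C=o(\sqrt{\log\log n})$. ∎

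We now turn to the explicit estimator. Here one event serves for all $m$ and all losses, and $\sigma$ may be unknown. The benchmark $r_m$ still refers to a known $\sigma=1$.

**Theorem 4.3.** *Assume A1–A3, with any $\sigma>0$.*

(i) *There is an absolute constant $C_2$ such that, if $0<\alpha<1$ and $L\geq C_2\{p\log n+\log(1/\alpha)\}$, the following holds with probability at least $1-\alpha$. For every $m$, every $\ell$ and every $y\in N_m(X\beta+\sigma z)$ with $\hat\sigma(y)\geq\sigma$,*

$$\|T_2(y)-\beta\|_\ell\leq2\hat\sigma\,\omega_{2m}(L),$$

*and $T_2(y)=\hat\beta(y)$ if $m=0$.*

(ii) *If $\delta\leq0.02$ and $L\geq\frac1{16}\log(1/\delta)$, then for every $m$,*

$$\omega_{2m}(L)\leq8\{L/\log(1/\delta)\}^{1/2}\,r_m .$$

For example, take $n\geq50$, $\alpha=\delta=1/n$, $\hat\sigma=\sigma=1$ and $L=C_2(p+1)\log n$. Then

$$\frac{\omega_{2m}(L)}{8\sqrt{C_2(p+1)}}\leq r_m\leq\rho(T_2,m)\leq2\,\omega_{2m}(L).$$

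In fixed dimension, $\omega_{2m}(L)$ is thus the minimax error at level $1/n$ up to a constant, for every design, every loss and every $m$. The single estimator $T_2$ attains it.

**Lemma 2.** *The function $Z$ is even in $d$ and has the following properties.*

(i) *$Z(d,c)$ is the minimum of $Ee^{g(z_1)}$ over all $g$ with $|g|\leq c$ and $g(d-u)=-g(u)$. Moreover, $e^{-d^2/8}\leq Z(d,c)\leq1$.*

(ii) *$Z(td,t^2c)\leq Z(d,c)^{t^2}$ for $t\geq1$.*

(iii) *$Ee^{\psi(\theta z_1;d,c)}\leq Z(d,c)$ for $0\leq\theta\leq1$.*

**Proof.** Evenness follows from the symmetry of $z_1$. Let $\phi$ be the standard normal density. For $g$ as in (i),

$$Ee^{g(z_1)}=\tfrac12\int\{\phi(u)e^{g(u)}+\phi(u-d)e^{-g(u)}\}\,du.$$

The integrand is minimized over $[-c,c]$ by $\psi(u;d,c)$, and over $\mathbb R$ by $w(u,d)$. The latter choice gives $e^{-d^2/8}$, and $g=0$ gives $1$.

For (ii), take $g=\psi(\cdot;d,c)$. The function $t^2g_t$ is bounded by $t^2c$ and changes sign under $u\mapsto td-u$. Apply (i) and (F2).

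For (iii), let $V\sim N(-\mu,v)$ with $\mu=d^2/4$, and let $\bar V$ be $V$ clipped to $[-c,c]$. Then

$$\frac{\partial}{\partial v}Ee^{\bar V}=\frac1{2v}E\big[e^V(V+\mu)1\{|V|<c\}\big].$$

Weighting by $e^V$ turns the law of $V$ into $N(v-\mu,v)$. The mean of that law conditioned on $[-c,c]$ lies between $0$ and $v-\mu$, so it is at least $-\mu$. The derivative is therefore nonnegative. Take $v=\theta^2d^2/4$. ∎

**Proof of Theorem 4.3.** (i) We first show that, with probability at least $1-\alpha$,

$$\|Hz\|^2\leq8L\quad\text{and}\quad\sup_{0\leq\theta\leq1}\Lambda_\emptyset(\theta z)\leq L. \tag{7}$$

For $C_2$ large we have $L\geq1$, and the event $\{\|Hz\|^2\leq8L,\ \max_i|z_i|\leq L\}$ has probability at least $1-\alpha/2$. Work on this event. The supremum in (7) is taken over sums of the terms

$$\psi(\theta z_i;d_i,c)-\log Z(d_i,c),\qquad d_i=x_i^Tb.$$

If $|d_i|>8L$, then $w(\theta z_i,d_i)\leq-12L^2\leq-c$, so the term is nonpositive. Replacing such a $d_i$ by $0$ can only increase the sum.

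Next, $e^{w(u,d)}\phi(u)=e^{-d^2/8}\phi(u-d/2)$. With Lemma 2(i) this gives $|\partial_d\log Z|\leq\frac12E|z_1-d/2|$. On $|d_i|\leq8L$, each term is therefore $7L^2$-Lipschitz in each of $d_i$, $c$ and $\theta$. Round these quantities toward zero on a grid of mesh $(21nL^2)^{-1}$. The sum changes by at most $1$.

The rounded vector $(d_i)$ is determined by the position of $b$ relative to $N=O(n^2L^3)$ hyperplanes in $\mathbb R^p$. It thus has at most $(2N+1)^p$ possible values. Including $c$ and $\theta$, there are at most $(nL)^{C_3p}$ rounded sums, where $C_3$ is absolute.

By independence and Lemma 2(iii), the exponential of each rounded sum has expectation at most $1$. So the probability that one of the sums exceeds $L-1$ is at most $(nL)^{C_3p}e^{1-L}$. Since $p\leq n$, this is at most $\alpha/2$ for $C_2$ large. This proves (7).

Assume (7). Let $S$ be the set of replaced responses, and put $u=(y-X\beta)/\hat\sigma$. Off $S$ we have $u=(\sigma/\hat\sigma)z$, and $\psi\geq-c$ everywhere. Hence $(S,\beta)$ is feasible. The selected pair $(\tilde S,\tilde\beta)$ therefore has $|\tilde S|\leq m$, which proves the assertion for $m=0$ that $T_2(y)=\hat\beta(y)$.

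Put $b=(\tilde\beta-\beta)/\hat\sigma$. Evaluate $\Lambda_S(u)$ at $b$ and $\Lambda_{\tilde S}(u-Xb)$ at $-b$, and add. Since $\psi(u_i-d_i;-d_i,c)=-\psi(u_i;d_i,c)$,

$$2L\geq2\gamma(b,c)-2c(|S|+|\tilde S|)\geq2\{\gamma(b,c)-2mc\}\qquad(0\leq c\leq10L).$$

Thus $b\in D_{2m}(L)$. If $\tilde S$ is empty, put $b'=(\hat\beta(y)-\tilde\beta)/\hat\sigma$. Lemma 2(i) gives $\gamma(b',c)\leq\|Xb'\|^2/8\leq L$, so $b'\in D_{2m}(L)$ as well. This proves (i).

(ii) Put $L_0=\frac1{16}\log(1/\delta)$ and $t=\sqrt{L/L_0}$. By Lemma 2(ii), $\gamma(b/t,c)\leq t^{-2}\gamma(b,t^2c)$. Hence $D_{2m}(L)\subset tD_{2m}(L_0)$. Since $D_{2m}(L_0)$ is symmetric, it suffices to prove $\ell(b)\leq2r_m$ for each $b\in D_{2m}(L_0)$.

With $d_i=x_i^Tb$, define the densities

$$f_i(u)=\phi(u)e^{\psi(u;d_i,c)}/Z(d_i,c),\qquad f_i'(u)=f_i(d_i-u).$$

They agree where $|w|\leq c$. We have $f_i>f_i'$ where $w<-c$, and $f_i<f_i'$ where $w>c$. For $d_i\neq0$ their total variation distance is

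$$\pi_i=\frac{e^{-c}P\{w(z_1,d_i)<-c\}-e^cP\{w(z_1,d_i)>c\}}{Z(d_i,c)}=-\partial_c\log Z(d_i,c).$$

For $d_i=0$ both $\pi_i$ and the derivative vanish. Also $\int\psi f_i=\frac12\int\psi(f_i-f_i')=-c\pi_i$.

Let $\Pi$ and $\Pi'$ be the two product laws. The Kullback–Leibler divergences of $\Pi$ from $N(0,I)$ and of $\Pi'$ from $N(Xb,I)$ both equal

$$\gamma(b,c)-c\,\partial_c\gamma(b,c). \tag{8}$$

The function $\gamma(b,c)-c(2m+0.1)$ vanishes at $c=0$ and is nonpositive at $c=10L_0$. So it attains its maximum over $[0,10L_0]$ at some $c<10L_0$. For this $c$,

$$\sum_i\pi_i=\partial_c\gamma(b,c)\leq2m+0.1,$$

with equality if $c>0$. In either case (8) is at most $L_0$.

Couple $Y\sim\Pi$ and $Y'\sim\Pi'$ maximally and independently in each coordinate. Lowering the $\pi_i$ by a total of at most $0.1$ and using (F3), we see that $Y'\in N_{2m}(Y)$ with probability at least $0.4$.

Suppose that $T$ satisfies (1) with $2\rho<\ell(b)$. Let $\mathcal E$ be the set of $v$ for which $\ell(T(y))>\rho$ for some $y\in N_m(v)$. Define $\mathcal E'$ in the same way with $\ell(b-T(y))$. These sets have probability at most $\delta$ under $N(0,I)$ and $N(Xb,I)$, respectively.

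If $Y'\in N_{2m}(Y)$, then $Y\in\mathcal E$ or $Y'\in\mathcal E'$. So $\Pi(\mathcal E)\geq0.2$ or $\Pi'(\mathcal E')\geq0.2$. By the data processing inequality, (8) is at least $0.2\log(1/\delta)-0.51$. This exceeds $L_0$ when $\delta\leq0.02$, a contradiction. ∎

## 5. Examples

*A cluster of leverage points.* Take $g=c\,\mathrm{sign}(w)$ in Lemma 2(i) and apply Hoeffding's lemma. This gives

$$-\log Z(d,c)\geq c\{2\Phi(|d|/2)-1\}-c^2/2.$$

Let $I$ be any nonempty set of rows, let $L\geq1$, and choose $c=\sqrt{2L/|I|}$. Then every $b\in D_{2m}(L)$ satisfies

$$\sum_{i\in I}\{2\Phi(|x_i^Tb|/2)-1\}\leq2m+\sqrt{2L|I|}.$$

Suppose that $p=1$, $\ell(b)=b$, and $k$ rows have $|x_i|\geq x$. By concavity of $\Phi$ on the positive half-line,

$$\omega_{2m}(L)\leq\frac4x\Big(\frac{2m}k+\sqrt{\frac{2L}k}\Big)$$

whenever the expression in parentheses is at most $3/4$. This holds for all such pairs $(k,x)$ at once. So $T_2$ gains the factor $1/x$ from a large remote cluster as long as $m$ is a small fraction of its size. If the whole cluster is bad, the bound from the bulk of the design still applies. The user need not know which case holds.

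*A scale statistic.* Suppose that $p\leq n/4$ and $m\leq n/4$. Let $\hat\sigma^2$ be $C_4/n$ times the least residual sum of squares obtainable by discarding $\lfloor n/4\rfloor$ rows. Then $\hat\sigma^2\leq C_4\sigma^2\|z\|^2/n$.

Any retained set contains at least $n/2$ clean rows. The residual sum of squares of a fixed set of that many clean rows is $\sigma^2\chi^2_\nu$ with $\nu\geq n/4$. It falls below $\sigma^2n/C_4$ with probability at most $(4e/C_4)^{n/8}$. Take $C_4$ to be a large absolute constant and sum over at most $2^n$ sets. Except with probability exponentially small in $n$,

$$\sigma\leq\hat\sigma\leq\sqrt{2C_4}\,\sigma$$

for all replacements. In this range an unknown scale costs only a constant factor in Theorem 4.3.

*The first estimator with unknown scale.* Let $\bar r_m$ be the benchmark restricted to estimators that are both regression and scale equivariant. Build $T_1$ from $\bar r_m$ in place of $r_m$. In Lemma 1 no averaging is then needed, and $g(\theta u)\geq g(u)$ for $0<\theta\leq1$.

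Hence $Eg_t(\theta z)\geq1-\delta$. The function $G(\theta\,\cdot)$ is still 1-Lipschitz, so Lemma 1(i) holds for $\theta z$. It follows as before that $P(\theta z\in A_m)\geq1-\alpha$ for each such $\theta$.

Round $\hat\sigma$ up to an integer power of $2$ and use $\hat\sigma T_1(y/\hat\sigma)$. For $a\geq1$, the bound of Theorem 4.1(ii) then holds with $\hat\sigma\bar r_m$ in place of $r_m$ whenever $\sigma\leq\hat\sigma\leq a\sigma$, except with probability $\alpha(1+\log_2a)$.

## 6. Conclusions

Under normal errors, one estimator can trust leverage points on clean data and be nearly minimax for every number of outliers, at every design and in every dimension. With known variance, the worst-case price is asymptotically $\sqrt{2\log\log n}/\Phi^{-1}(1-\delta)$. Individual designs may cost less.

Efficiency here means coinciding with least squares with high probability. It is not a bound on the ratio of variances. The breakdown statement concerns replacement of responses, and bad rows of $X$ may not be chosen after the errors are seen. The sharp constant is proved only for known variance. Both estimators search over subsets of the rows, and we do not know whether a single reweighting step, as in Agostinelli and Markatou (1998), can attain the same bounds.
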